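\documentclass[preprint,amsmath,amssymb]{revtex4}

\begin{document}

\title{Scheduled Thouless-Anderson-Palmer Iteration with Inertia Matches Every Local Encoder for Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Thouless-Anderson-Palmer encoder for lossy compression of an unbiased binary source by a regular, locally treelike matrix, and ask what its inertia term is worth. For every row weight $K\ge2$, column weight $C>K$ and inertia $0<\gamma<1$, we prove that the iteration comes arbitrarily close to the best distortion of all local encoders. The uniform bias and the inverse temperature must be allowed to vary from sweep to sweep, the latter taking both signs if $K$ is odd. Our schedules do not depend on the source or the block length, but they are long and finely tuned. For random matrices with $K=2$, a recent theorem on the Parisi order parameter then implies that the encoder saturates the limit of the code to leading order in large $C$. Without inertia, the iteration cannot imitate every local encoder. For $K=2$, zero bias, constant temperature and a small Gaussian start, the distortion is exactly $1/2$ at $\gamma=0$, whereas any $0<\gamma<1$ brings it arbitrarily close to $\pi^{-1}\arccos(2\sqrt{C-1}/C)$ at a suitable stopping time.
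\end{abstract}

\maketitle

Lossy compression trades the length of a description against the accuracy of the reproduction. Rate-distortion theory fixes the best possible trade~\cite{shannon}, but it does not tell us how to find a good description quickly. Sparse matrices make decoding trivial and leave the encoder with the ground state problem of a spin glass~\cite{mo}.

Murayama attacked this problem by a Thouless-Anderson-Palmer (TAP) iteration, that is, belief propagation, in which each bit is also attracted toward its own previous estimate~\cite{murayama}. His experiments came close to the predicted limit of the codes with a very weak attraction. Such terms, called inertia or reinforcement, have since been used in compression, constraint satisfaction and learning~\cite{hk,cfmz,bz}. Mimura remarked that their shape matters little and that their working was not understood~\cite{mimura}. We know of no distortion guarantee for the encoder. In this paper, we ask for the lowest distortion that it can reach when its control parameters are used in the best way, and how this value depends on the inertia.

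We first fix the model. The source $\boldsymbol J\in\{\pm1\}^M$ consists of independent unbiased bits, and the codeword is $\boldsymbol\xi\in\{\pm1\}^N$. A Boolean $M\times N$ matrix has $K$ ones in each row and $C$ in each column, where $C>K\ge2$, so that the rate is $K/C$. We call its columns \emph{sites}. Let $\mathcal L(\mu)$ be the set of sites in row $\mu$, and $\mathcal M(i)$ the set of rows containing site $i$. The decoder returns
\begin{align}
\hat J_\mu=\prod_{i\in\mathcal L(\mu)}\xi_i ,
\end{align}
and the distortion is the expected fraction of rows with $\hat J_\mu\ne J_\mu$.

The encoder has three parameters: the bias $\alpha$, the inverse temperature $\beta$ and the inertia $\gamma$. Write $H_i$ for the inverse hyperbolic tangent of the estimate at site $i$, and $h_{\mu i}$, $u_{\mu i}$ for those of the messages. Sweep number $t$ computes
\begin{align}
u_{\mu i}(t)&=\tanh^{-1}\Bigl[J_\mu\tanh\beta_t\prod_{j\in\mathcal L(\mu)\setminus i}\tanh h_{\mu j}(t-1)\Bigr],\label{eq:u}\\
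H_i(t)&=\alpha_t+\phi\bigl(H_i(t-1)\bigr)+\sum_{\mu\in\mathcal M(i)}u_{\mu i}(t),\label{eq:H}\\
h_{\mu i}(t)&=H_i(t)-u_{\mu i}(t),\label{eq:h}
\end{align}
where
\begin{align}
\phi(H)=\tanh^{-1}(\gamma\tanh H),\qquad
\phi'(H)=\frac{\gamma}{1+(1-\gamma^2)\sinh^2H}.\label{eq:phi}
\end{align}
These are the recursions of Ref.~\cite{murayama}, with the time indices fixed so that the inertia term sees the estimate of the preceding sweep. We keep $\gamma$ constant and let the other two parameters vary. A \emph{schedule} is a finite list $(\alpha_t,\beta_t)_{t\le T}$, common to all sites. We require $\beta_t\ge0$ if $K$ is even and allow either sign if $K$ is odd. Unless stated otherwise, all fields start at zero. The output is $\xi_i=\mathrm{sign}\,H_i(T)$, with $\mathrm{sign}\,0=1$.

Next we describe the competitors. Two sites are neighbors if they share a row. Let $\mathbb T$ be the infinite system with weights $K,C$ and no cycles. Let $B_r(i)$ consist of the sites within distance $r$ of $i$ and the rows joining them. Give every site an independent uniform label in $[0,1]$. A \emph{local encoder} $F$ of radius $r$ computes $\xi_i$ as a measurable function of the isomorphism class of $B_r(i)$, rooted at $i$ and carrying its source bits and labels. It is \emph{deterministic} if it ignores the labels. We put
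\begin{align}
D(F)=\mathcal P[\hat J_\mu\ne J_\mu]\ \text{ on }\mathbb T,\qquad D_{\rm loc}=\inf_F D(F).
\end{align}
A schedule defines a deterministic local encoder, and we write $D_\gamma$ for the infimum of its distortion over all schedules. Thus $D_\gamma\ge D_{\rm loc}$.

These quantities describe any sequence of \emph{locally treelike} matrices, in which, for each $r$, the fraction of sites with a cycle within distance $r$ tends to zero. On such a sequence the distortion of $F$ tends to $D(F)$. Its fluctuations vanish, because each source bit or label affects a bounded number of rows. The main example is the random regular ensemble, obtained by matching the $CN$ column slots with the $KM$ row slots uniformly at random.

Local encoders include every message-passing rule with a bounded number of sweeps, whatever its memory. The value of $D_{\rm loc}$ is not known, and the bounds on it come from specially designed algorithms. For $K=2$ these include the sign of a Gaussian wave function~\cite{cghv,lyons} and, for large $C$, incremental message passing~\cite{montanari,ams,amslocal}. Our main result says that the TAP iteration matches all local encoders, at every finite degree and for arbitrarily weak inertia.

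\medskip\noindent\textbf{Theorem 1.} \emph{Let $C>K\ge2$ and $0<\gamma<1$.}

(a) \emph{For every deterministic local encoder $F$ and every $\delta>0$, there is a schedule whose output at any given site of $\mathbb T$ differs from that of $F$ with probability at most $\delta$.}

(b) $D_\gamma=D_{\rm loc}$.
\medskip

The proof has two parts. In the first, we expand in a small parameter and cancel unwanted orders by a symmetry. This is a standard device of control theory~\cite{sussmann}. Global controls are also known to make quantum circuits universal~\cite{lloyd}, and it has been announced that they let a quantum heuristic reach the Sherrington-Kirkpatrick optimum; see the account in Ref.~\cite{hcko}. In the second part, we use color refinement, as in the theory of graph neural networks~\cite{xu,morris}, and extract the random labels from the source itself.

The two parts meet in the following algebra. For a real function $w_i(\boldsymbol J)$ on the sites of $\mathbb T$, define
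\begin{align}
(\mathsf Aw)_i=\sum_{\mu\in\mathcal M(i)}J_\mu\prod_{j\in\mathcal L(\mu)\setminus i}w_j .
\end{align}
Let $\mathcal W$ be the smallest set of such functions that contains the constants and is closed under sums, sitewise products and $\mathsf A$. Each $w_i$ in $\mathcal W$ depends only on the isomorphism class of some ball $B_r(i)$ with its source bits. Hence $w$ takes finitely many values, and it is a deterministic local encoder if these values are $\pm1$.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $0<\gamma<1$, and let $w\in\mathcal W$ take the values $\pm1$. Some schedule has output $w_i$ at every site of $\mathbb T$, for every $\boldsymbol J$.}
\medskip

\emph{Proof.} A \emph{program} is a schedule whose parameters are polynomials in a small variable $\epsilon>0$, subject to two conditions. First, every $\beta_t$ vanishes at $\epsilon=0$, and the last one vanishes identically. Second, at $\epsilon=0$ the zero state is mapped to itself.

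After the last sweep we have $h_{\mu i}=H_i$. A program $P$ therefore maps a state of the form $h_{\mu i}=H_i=x_i$ to another such state, which we call $P(x)$. Each $P(x)_i$ is analytic in $\epsilon$ and in finitely many $x_j$, and it involves finitely many source bits. All the estimates below are consequently uniform in $i$ and $\boldsymbol J$.

At $\epsilon=0$ the sites evolve separately, by the maps $H\mapsto\alpha_t+\phi(H)$. Since $\phi'>0$, the Jacobian of $P$ at $\epsilon=0$, $x=0$ is a positive number $\kappa_P$ times the identity. In the supremum norm, it follows that
\begin{align}
P(x)-P(y)=\kappa_P(x-y)+O(\epsilon\|x-y\|)\qquad\text{if }x,y=O(\epsilon).\label{eq:lin}
\end{align}
The state $X_P=P(0)$ is a power series in $\epsilon$ with no constant term. We call $v$ \emph{realizable} if $X_P=\epsilon^nv+\cdots$ for some program $P$ and some $n\ge1$. Here and below, the dots stand for higher powers of $\epsilon$.

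Three operations produce new programs. We may run one program after another. We may substitute $c\epsilon^k$ for $\epsilon$, with $c>0$ and an integer $k\ge1$. Finally, we may form the \emph{mirror image}
\begin{align}
(\alpha_t,\beta_t)\longmapsto\bigl(-\alpha_t,(-1)^K\beta_t\bigr),
\end{align}
which reverses every field in (\ref{eq:u})--(\ref{eq:h}) and so replaces $X_P$ by $-X_P$. The last two operations leave $\kappa_P$ unchanged. We now establish four facts.

(i) \emph{The realizable functions form a vector space containing the constants.} The single sweep $(\epsilon,0)$ realizes the constant $1$. Substitutions and mirror images give all real multiples of a realizable function. If $P$ and $Q$ realize $v$ and $v'$, substitutions make their exponents equal, say to $n$. Then (\ref{eq:lin}) gives $Q(X_P)=\epsilon^n(\kappa_Qv+v')+\cdots$. Replacing $v$ by $v/\kappa_Q$ beforehand, we realize $v+v'$.

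(ii) \emph{For every program $Q$ and every $n$, there is a program $E$ with $E(X_Q)=O(\epsilon^{n+1})$.} Suppose that $X_Q=\epsilon^kv+\cdots$. After $Q$, run its mirror image with $\epsilon$ replaced by $\kappa_Q^{1/k}\epsilon$. By (\ref{eq:lin}), the resulting state is
\begin{align}
\kappa_Q\epsilon^kv-\kappa_Q\epsilon^kv+O(\epsilon^{k+1})=O(\epsilon^{k+1}).
\end{align}
The combined schedule is again a program, so we can repeat this step until the order exceeds $n$. Let $E$ consist of all the appended sweeps.

(iii) \emph{If $X_P-X_Q=\epsilon^nv+\cdots$, then $v$ is realizable.} Take $E$ from (ii). Equation (\ref{eq:lin}) gives $E(X_P)=\kappa_E\epsilon^nv+\cdots$.

(iv) \emph{If $w$ is realizable, so are $w^2$ and $\mathsf Aw$.} Let $X_P=\epsilon^nw+\cdots$. Let $Z_\pm$ be the program with the two sweeps $(\pm1,0)$ and $(\mp\phi(1),0)$. It acts on each site by $x\mapsto\phi(\pm1+\phi(x))\mp\phi(1)$. Since $\phi$ is odd,
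\begin{align}
Z_+(X_P)-Z_-(X_P)=\gamma^2\phi''(1)\,\epsilon^{2n}w^2+\cdots ,
\end{align}
and $\phi''(1)\ne0$ by (\ref{eq:phi}). Next, let $Y_1$ have the sweeps $(0,\epsilon)$, $(0,0)$, and let $Y_0$ have the sweeps $(0,0)$, $(0,0)$. Then
\begin{align}
Y_1(X_P)-Y_0(X_P)=\gamma\,\epsilon^{1+n(K-1)}\,\mathsf Aw+\cdots .
\end{align}
Both claims now follow from (iii).

Products are differences of squares, so (i) and (iv) show that every $w\in\mathcal W$ is realizable. If $w=\pm1$ and $X_P=\epsilon^nw+\cdots$, then $\mathrm{sign}\,X_P=w$ for all sufficiently small $\epsilon$. \hfill$\square$

\medskip
Lemma 1 supplies only signed sums, in which different rows can cancel, and it supplies no random labels. The next lemma removes both restrictions.

\medskip\noindent\textbf{Lemma 2.} \emph{For every local encoder $F$ and every $\delta>0$, there is a $\pm1$-valued $w\in\mathcal W$ with $D(w)\le D(F)+\delta$. If $F$ is deterministic, then $w_i$ differs from the output of $F$ at $i$ with probability at most $\delta$.}
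\medskip

\emph{Proof.} Any real function of finitely many members of $\mathcal W$ belongs to $\mathcal W$, by polynomial interpolation on their finite sets of values. Take $c\in\mathcal W$ and call its values \emph{colors}. For a multiset $\boldsymbol a$ of $K-1$ colors, define the signed count
\begin{align}
n_i(\boldsymbol a;c)=\sum_{\mu\in\mathcal M(i)}J_\mu\,
\mathbf 1\bigl[\text{the sites of }\mathcal L(\mu)\setminus i\text{ have the colors }\boldsymbol a\bigr].
\end{align}
For every function $f$ of the color,
\begin{align}
\mathsf A\bigl(f(c)\bigr)=\sum_{\boldsymbol a}n(\boldsymbol a;c)\prod_{a\in\boldsymbol a}f(a)\in\mathcal W .
\end{align}
This is a polynomial in the numbers $f(a)$. Its coefficients are linear combinations of its values, so each $n(\boldsymbol a;c)$ lies in $\mathcal W$. In particular, $\mathcal W$ is closed under the linear map
\begin{align}
(\mathsf Lc)_i=\sum_{\mu\in\mathcal M(i)}J_\mu\sum_{j\in\mathcal L(\mu)\setminus i}c_j .
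\end{align}

We first find a coloring that separates nearby sites. Let $c^{(0)}=\mathsf L^\ell1$. Its value at $i$ is the sum, over all walks of $\ell$ steps from $i$, of the product of the source bits along the walk. Fix $j\ne i$, and choose a row at $i$ that is not on the path to $j$. In the branch entered through this row, consider the
\begin{align}
q=[(K-1)(C-1)]^{\ell-1}
\end{align}
rows $\nu$ whose nearest site is at distance $\ell-1$ from $i$. No walk of $\ell$ steps from $j$ uses any of them. A walk from $i$ can use one only at its last step, after following the unique shortest path. Given the source bits of all other rows, we therefore have
\begin{align}
c^{(0)}_i-c^{(0)}_j=\mathrm{const}+(K-1)\sum_\nu\pm J_\nu .
\end{align}
This vanishes with probability at most $2^{-q}\binom q{\lfloor q/2\rfloor}\le q^{-1/2}$.

Let $r$ be the radius of $F$, and fix a row $\mu$. Since $q\to\infty$ with $\ell$, we can choose $\ell$ so that the event
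\begin{align}
G=\Bigl\{c^{(0)}\text{ is injective on the sites of }\bigcup_{i\in\mathcal L(\mu)}B_r(i)\Bigr\}
\end{align}
has probability at least $1-\delta$.

We now refine the colors. Let $c^{(k+1)}_i$ be an injective real encoding of the list formed by $c^{(k)}_i$ and all the counts $n_i(\boldsymbol a;c^{(k)})$. Each $c^{(k)}$ belongs to $\mathcal W$ and determines $c^{(0)}$. We claim that a fixed map recovers $B_k(i)$, with its source bits and its colors $c^{(0)}$, from $c^{(k)}_i$, whenever $c^{(0)}$ is injective on that ball.

The claim is trivial for $k=0$. Suppose that it holds for $k$ and that $c^{(0)}$ is injective on $B_{k+1}(i)$. Different rows at $i$ then carry different multisets of colors, so no cancellation occurs in the signed counts. Hence $c^{(k+1)}_i$ lists the rows at $i$, their source bits, and the values $c^{(k)}_j$ of their other sites. By induction these values give the balls $B_k(j)$. Identifying sites of equal color $c^{(0)}$, and then rows with the same sites, we obtain $B_{k+1}(i)$. This proves the claim.

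Finally, draw an independent uniform number $\Theta(a)$ for each possible value $a$ of $c^{(0)}$. Define $w^\Theta_i$ by recovering $B_r(i)$ from $c^{(r)}_i$, giving each site $j$ the label $\Theta(c^{(0)}_j)$, and applying $F$. If the recovery fails, put $w^\Theta_i=1$. For each fixed $\Theta$ this is a function of $c^{(r)}_i$, so $w^\Theta\in\mathcal W$.

For every source in $G$, the labels used by the sites of row $\mu$ are independent and uniform when $\Theta$ is random. The conditional probability of an error at $\mu$ is then exactly that of $F$. Consequently
\begin{align}
E_\Theta\,D(w^\Theta)\le D(F)+\delta ,
\end{align}
and some fixed $\Theta$ satisfies the same bound. If $F$ is deterministic, then $w^\Theta_i$ equals its output on $G$ for every $i\in\mathcal L(\mu)$. \hfill$\square$

\medskip
Lemmas 1 and 2 give part (a) of Theorem 1 and the inequality $D_\gamma\le D_{\rm loc}$. The reverse inequality was noted above, so the theorem is proved. We used only that $\phi$ is odd and analytic, with $\phi'>0$ and $\phi''\not\equiv0$; any point where $\phi''\neq0$ can replace the point $1$ in (iv). All such inertia terms are therefore equally powerful under scheduling, in line with Mimura's remark.

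We now turn to $K=2$, the case of Murayama's experiments, and compare the encoder with exhaustive search. Let $D_{\rm opt}$ be the lower limit, as $N\to\infty$, of the expected minimum distortion in the random regular ensemble. Let $P_*\approx0.7632$ be the ground state constant of the Sherrington-Kirkpatrick model. We need two known results.

(I) There is a process $U_t$, $0\le t<1$, adapted to a Brownian motion $W_t$, such that
\begin{align}
EU_t^2=1,\qquad\Bigl|\int_0^1U_t\,dW_t\Bigr|\le1,\qquad\int_0^1EU_t\,dt=P_* .\label{eq:mart}
\end{align}
El Alaoui, Montanari and Sellke proved this assuming that the zero-temperature Parisi order parameter is strictly increasing~\cite{ams}; see Eqs.~(4.3) and (4.4) of Ref.~\cite{hcko} for this normalization. That assumption is established in Theorem 1.3 of a recent preprint by Chen~\cite{chen}. Only the following corollary relies on it.

(II) If $CN/2$ rows choose their two sites independently and uniformly, the expected minimum distortion is $1/2-(P_*+o(1))/\sqrt C$, where $N\to\infty$ before $C\to\infty$. This is the ground state form of the infinite-connectivity limit of Guerra and Toninelli~\cite{gt}; see also Ref.~\cite{sen}.

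\medskip\noindent\textbf{Corollary.} \emph{Let $K=2$ and $0<\gamma<1$. As $C\to\infty$, both $D_\gamma$ and $D_{\rm opt}$ equal}
\begin{align}
\frac12-\frac{P_*+o(1)}{\sqrt C}.\label{eq:parisi}
\end{align}

\emph{Proof.} We have $D_{\rm opt}\le D_{\rm loc}=D_\gamma$, so it suffices to bound $D_{\rm opt}$ from below and $D_{\rm loc}$ from above.

Start from the ensemble in (II). At every site with more than $C$ row slots, choose the surplus slots at random, and reassign them at random to the vacancies at the other sites. By exchangeability the result is the regular ensemble. On average at most $N\sqrt C/2$ rows are changed. For any $s$ rows with independent signs, the usual bound on a maximum of subgaussian variables gives $E\max_{\boldsymbol\xi}|\sum J_\mu\hat J_\mu|=O(\sqrt{sN})$. The expected minimum distortion thus changes by $O(C^{-3/4})$, which gives the lower bound.

For the upper bound we use the algorithm of Ref.~\cite{amslocal}. Since that paper treats unsigned graphs, we give the short calculation with signs. Let $z^1,\dots,z^n$ be the normalized increments of $W$ on a grid of mesh $1/n$. Approximate $U$ in $L^2$ by a step process whose $k$th value is a bounded continuous function $V_k(z^1,\dots,z^{k-1})$. Normalizing so that $EV_k^2=1$ at most doubles the error. The functions $f_k=V_kz^k$ are then orthonormal. Put
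\begin{align}
\mathcal E(m)=\sum_{k<n}E[z^{k+1}m]\,E[f_km].
\end{align}
For $m^0=n^{-1/2}\sum_kf_k$ we find $\mathcal E(m^0)=n^{-1}\sum_{k\ge2}EV_k$, which is close to $P_*$. By (\ref{eq:mart}), $m^0$ is close in $L^2$ to a smooth, compactly supported function $m(z)$ with $|m|\le1$. Bessel's inequality gives
\begin{align}
|\mathcal E(m)-\mathcal E(m^0)|\le\|m-m^0\|_2\,(\|m\|_2+\|m^0\|_2).
\end{align}
We can therefore make $\mathcal E(m)$ as close to $P_*$ as we wish.

Write $J_{ij}$ for the source bit of the row joining $i$ and $j$. Let $z^1_{i\to j}=z^1_i$ be a standard Gaussian label, and set
\begin{align}
z^{k+1}_{i\to j}=\frac1{\sqrt{C-1}}\sum_{l\ne j}J_{il}\,f_k(z_{l\to i}),\qquad
z^{k+1}_i=z^{k+1}_{i\to j}+\frac{J_{ij}\,f_k(z_{j\to i})}{\sqrt{C-1}},
\end{align}
where $l$ runs over the neighbors of $i$. The summands are independent and centered, and by induction their fourth moments are bounded uniformly in $C$. The central limit theorem and the orthonormality of the $f_k$ show, again by induction, that $z_{i\to j}$ tends to a standard Gaussian vector as $C\to\infty$.

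Use a further independent label to choose $\xi_i=\pm1$ with mean $m(z_i)$. This defines a local encoder. Since $z_{i\to j}$, $z_{j\to i}$ and $J_{ij}$ are independent, Taylor expansion gives
\begin{align}
E[J_{ij}\xi_i\xi_j]=\frac2{\sqrt{C-1}}\sum_{k<n}E[\partial_{k+1}m(z_{i\to j})]\,E[(f_km)(z_{j\to i})]+O(1/C).
\end{align}
By Gaussian integration by parts, the sum tends to $\mathcal E(m)$. The distortion is thus $1/2-(\mathcal E(m)+o(1))/\sqrt C$. \hfill$\square$

\medskip
At the same rate $2/C$, Shannon's bound has the form (\ref{eq:parisi}) with $\sqrt{\ln2}\approx0.8326$ in place of $P_*$. To leading order, the remaining gap is due to the code and not to the encoder.

It remains to see what happens without inertia. We also treat the choice made in Ref.~\cite{murayama}, where the bias is zero and the temperature is constant. In that case the distortion itself is discontinuous at $\gamma=0$.

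\medskip\noindent\textbf{Theorem 2.} (a) \emph{Let $\gamma=0$. For every schedule, the output at $i$ differs from $\prod_{\mu\in\mathcal M(i)}J_\mu$ with probability at least $1/4$. Thus Theorem 1(a) fails at $\gamma=0$.}

(b) \emph{Let $K=2$, $C\ge3$, $\alpha_t=0$ and $\beta_t=\beta>0$. Start from $h_{\mu i}=H_i=\epsilon\omega_i$, with independent standard Gaussians $\omega_i$, and let $D(T,\epsilon)$ be the distortion on $\mathbb T$ after $T$ sweeps. If $\gamma=0$, then $D(T,\epsilon)=1/2$ for all $T$ and $\epsilon>0$. If $0<\gamma<1$, then}
\begin{align}
\lim_{T\to\infty}\lim_{\epsilon\to0}D(T,\epsilon)=\frac1\pi\arccos\frac{2\sqrt{C-1}}{C}.\label{eq:wave}
\end{align}

\emph{Proof.} (a) At $\gamma=0$ the message $h_{\mu j}$ depends only on the branch that lies behind $j$, as seen from $\mu$. Condition on all source bits except two at $i$, say $J_1$ and $J_2$. Then $H_i(T)=a+a_1J_1+a_2J_2$ with fixed coefficients. This has the same average on $\{J_1J_2=1\}$ as on $\{J_1J_2=-1\}$. Its sign therefore cannot equal $J_1J_2$ at all four points, nor can it equal $-J_1J_2$ at all four.

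(b) On $\mathbb T$ we can write $J_{ij}=\tau_i\tau_j$ with $\tau_i=\pm1$. Multiplying the fields at $i$ by $\tau_i$ preserves the initial law and the zero bias, so we may assume that every $J_{ij}=1$.

If $\gamma=0$, then $H_i(T)$ is an odd, strictly increasing function of the $\omega_j$ at distance exactly $T$ from $i$. For neighboring sites these two sets are disjoint, because $\mathbb T$ is bipartite. The two outputs are independent and unbiased, and the distortion is $1/2$.

Now let $\gamma>0$. Write $\theta=\tanh\beta$ and $\varrho=\theta\sqrt{C-1}$, and let $\Lambda$ be the adjacency operator of $\mathbb T$. Let $I_i$ and $O_i$ be the sums of the messages $h$ sent toward $i$ by its neighbors and sent by $i$, respectively. To first order in $\epsilon$, a sweep acts by
\begin{align}
H'=\gamma H+\theta I,\qquad I'=\Lambda H'-\theta O,\qquad O'=CH'-\theta I,
\end{align}
starting from $(H,I,O)=\epsilon(\omega,\Lambda\omega,C\omega)$. Hence $H(T)/\epsilon\to p_T(\Lambda)\omega$ for polynomials $p_T$. Solving the recursion gives
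\begin{align}
\sum_{T\ge0}\frac{p_T(\lambda)}{z^{T+1}}=\frac{1-\theta^2/z^2}{g(z)-\theta\lambda},\qquad
g(z)=z+\frac{\varrho^2}z-\gamma\Bigl(1-\frac{\theta^2}{z^2}\Bigr).\label{eq:gf}
\end{align}
The spectral measure $\nu$ of $\Lambda$ at a site has support $\{|\theta\lambda|\le2\varrho\}$~\cite{kesten}. The limiting fields at two neighbors are jointly Gaussian, with correlation
\begin{align}
\rho_T=\frac{\int\lambda\,p_T^2\,d\nu}{C\int p_T^2\,d\nu},
\end{align}
so their signs differ with probability $\pi^{-1}\arccos\rho_T$. We must show that the normalized measure $p_T^2\,\nu$ concentrates at the upper edge.

The function $g$ is convex on $(0,\infty)$ and tends to infinity. Moreover $g(\varrho)<2\varrho$, because $\gamma>0$ and $\varrho>\theta$. There is thus a unique $z_*>\varrho$ with $g(z_*)=2\varrho$, and $g'(z_*)>0$. Take $\varrho<z_1<z_2<z_3<z_*$ with $g'(z_1)>0$. For nonreal $z$ with $|z|\ge z_1$,
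\begin{align}
\frac{\mathrm{Im}\,g(z)}{\mathrm{Im}\,z}=1-\frac{\varrho^2}{|z|^2}-\frac{2\gamma\theta^2\,\mathrm{Re}\,z}{|z|^4}\ge g'(z_1)>0 .
\end{align}
Also $g(z)<-2\varrho$ for real $z\le-z_1$. For $\lambda$ in the spectrum, (\ref{eq:gf}) therefore has at most one pole in $|z|\ge z_1$. This pole is real and positive, and it solves $g(z)=\theta\lambda$.

We apply Cauchy's formula on $|z|=z_2$. Where $\theta\lambda\le g(z_1)$, it gives $p_T=O(z_2^T)$ uniformly. Where $g(z_3)\le\theta\lambda\le2\varrho$, the pole lies in $[z_3,z_*]$ and its residue is bounded below by a positive constant. On this set, which has positive $\nu$-measure, $p_T$ is at least a constant times $z_3^T$ for large $T$. The relative mass of $\{\theta\lambda\le g(z_1)\}$ thus tends to zero. Letting $z_1\uparrow z_*$, we obtain $\rho_T\to2\sqrt{C-1}/C$. \hfill$\square$

\medskip
The value (\ref{eq:wave}) is that of the Gaussian wave function~\cite{cghv,lyons}. For $C=3$ it is about $0.108$, against $0.0615$ for Shannon's bound and $1/6$ for storing two thirds of the source bits and guessing the rest. Theorem 2(b) applies in particular to the values $\gamma=0.01$ and $\beta=2.35$ used for this code in Ref.~\cite{murayama}.

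The encoding scheme obtained from Theorem 1 is as follows. Given $K$, $C$, $\gamma$ and a tolerance, we choose one schedule in advance. For any source and block length we run (\ref{eq:u})--(\ref{eq:h}) along it and take signs. On $\mathbb T$ the final fields are bounded away from zero, so a precision independent of $N$ suffices and the cost is $\mathcal O(N)$. The initial messages are immaterial, since a preliminary run of sweeps $(0,0)$ makes them uniformly as small as we wish.

We stress the limits of these results. The constant in $\mathcal O(N)$ is enormous, because each cancellation in step (ii) doubles the length of a program and the signal that survives is tiny. The schedules stop at a prescribed time, and we prove nothing about convergence to a fixed point. Theorem 1 does not evaluate $D_{\rm loc}$, and it does not say that local encoders are optimal; for even $K\ge4$, local algorithms are known to be suboptimal in a related ensemble of large degree~\cite{cgpr}. What the theorem shows is that a lower bound valid for all schedules with $0<\gamma<1$ is necessarily a lower bound for all local encoders.

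Several problems remain. One is to find short schedules with a comparable guarantee. Another is to decide whether $D_0>D_{\rm loc}$ when the bias is also scheduled, which Theorem 2 does not settle. A third is to determine the distortion that constant parameters reach after the linear regime has ended.

\end{document}
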